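# STAR FORESTS AND THE COST OF METALEVEL PRIORITIES IN NEURAL NETWORKS

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines, up to polylogarithmic factors in the exponent, how large a single hidden layer network must be to encode a given superiority relation on $q$ rules, in the worst case over the rule bodies. Let $\kappa\ge1$ be the largest number such that $\kappa$ rules with the same head have $\kappa^2$ private superiors each. Then size $2^{\Omega(\kappa)}$ is necessary, and size $q^{O(\min(\kappa^5,\,\kappa\log q))}$ is sufficient. The lower bound holds for two-literal bodies, arbitrary hidden weights and arbitrary bounded activations, if truth-values are intervals of activations and the bit length of the output weights counts towards the size. It also holds for exact Boolean inputs and threshold neurons with arbitrary real weights, if bodies may have length $2^{O(\kappa)}$. In both settings, a class of relations closed under deleting rules has polynomial cost if it excludes some star forest, and cost $2^{\Omega(q^{1/3})}$ otherwise.

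## 1. Introduction

Default knowledge is often written as a set of rules with explicit negation, together with a superiority relation that settles conflicts between them [1, 14]. Without priorities, the *C-IL²P* system [5] translates the rules into a neural network with a single hidden layer, using one hidden neuron per rule. Garcez, Broda and Gabbay [4] asked how far such networks can also encode the superiority relation. They gave translations for linear orders, and for the case in which every rule for a literal is superior to every rule for its complement. They also gave a theory with four rules that their translations cannot handle.

In this paper, we answer the question for every superiority relation, allowing as many hidden neurons as are needed. The only serious obstacle turns out to be a *star forest*: many defaults with the same conclusion, each having many exceptions that do not apply to the others. Let $\kappa$ be the largest $k$ such that the relation contains $k$ defaults with $k^2$ such exceptions each. For a nonempty relation on $q$ rules, we show the following.

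- Whatever the rule bodies are, a *C-IL²P* network of size $q^{O(\min(\kappa^5,\,\kappa\log q))}$ computes the immediate consequence operator.
- For some bodies of at most two literals, every single hidden layer network for this operator has size $2^{\Omega(\kappa)}$. Here truth-values are intervals of activations, as in *C-IL²P*, and size counts the hidden neurons and the bit length of the output weights. The hidden weights and the bounded activation functions are arbitrary.
- For some bodies of length $2^{O(\kappa)}$, a network of threshold or ReLU neurons needs $2^{\Omega(\kappa)}$ hidden neurons, even with exact Boolean inputs and arbitrary real weights.

Thus the logarithm of the cost of each relation is known up to a factor $O(\log^2q)$. For classes closed under deleting rules, no growth rate lies between polynomial and $2^{\Omega(q^{1/3})}$.

The closest earlier work concerns particular functions, or the worst function of a given size. A star forest expresses the one-in-a-box predicate of Minsky and Papert [12]. Razborov and Sherstov [15] proved that a two-party version of this predicate has exponential sign-rank. Sign-rank gives lower bounds for networks whose hidden weights are restricted [7, 13, 15], and we show that interval truth-values make this restriction unnecessary. Safran, Reichman and Valiant [16] also use a thickened Boolean cube, for $L_2$ approximation with exponentially bounded weights. For exact inputs and unrestricted weights, the known lower bounds are small polynomials in the number of inputs (see [8, 11]), and we do not improve on those.

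On the positive side, the polynomials of Klivans and Servedio [9] give $2^{O(q^{1/3}\log^2q)}$ hidden neurons for every relation. We borrow their scheme of a decision list with low degree polynomials at its exits, which builds on [3]. The new point is that the absence of a star forest alone bounds the width of the list, independently of $q$. This is a converse to the one-in-a-box theorem. Atminas [2] gives a structure theorem for graphs that exclude star forests together with their complements, a stronger hypothesis than ours.

In section 2, we fix the network model. In section 3, we give the translation algorithm, prove the lower bounds and combine the results. In section 4, we conclude and list what remains open.

## 2. The Network Model

**Notation:** A program $\mathcal P$ has $q\ge2$ rules. The body of a rule is a conjunction of atoms and default negations $\sim x$ of atoms. An explicitly negated atom $\neg x$ is treated as an atom of its own, and the heads $x$ and $\neg x$ are *complementary*. We write $n\ge1$ for the number of atoms occurring in bodies. A rule *fires* in an interpretation $I$ if its body is true in $I$. We put $a_r=1$ if $r$ fires and $a_r=0$ otherwise, and $a_U=\prod_{r\in U}a_r$ for a set $U$ of rules. Logarithms are to base 2 unless written $\ln$.

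A *superiority relation* $\succ$ is an acyclic relation on the rules that relates only rules with complementary heads. We regard the heads, but not the bodies, as part of $\succ$. Let $Sup(r)=\{v: v\succ r\}$.

**Definition 2.1.** *A rule $r$ survives in $I$ if $r$ fires and no rule of $Sup(r)$ fires. The set of heads of the surviving rules is $T_{\mathcal P_\succ}(I)$.*

This is Definition 3.1 of [4], applied to all related pairs at once.

In *C-IL²P*, outputs are fed back as inputs and are never exactly $\pm1$. Truth-values are therefore intervals. A vector $z\in[-1,1]^n$ *represents* $I$ if its coordinates lie in $[A_{min},1]$ for the true atoms and in $[-1,-A_{min}]$ for the false ones. Unless stated otherwise, $A_{min}=n/(n+1)$. We speak of *exact inputs* when $A_{min}=1$.

In a network with $s$ hidden neurons, the output neuron for a head $\ell$ has input potential
$$F_\ell(z)=\sum_{i=1}^sW_{\ell i}\,\sigma_i(w_i\cdot z-\theta_i)-\theta_\ell .$$
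The weights and thresholds are real, and the $\sigma_i:\mathbb R\to[-1,1]$ are Borel functions. A *C-IL²P* network uses $h(x)=2/(1+e^{-x})-1$ for every $\sigma_i$. A threshold neuron outputs $1$ on nonnegative arguments and $-1$ on negative ones.

The network *computes* $T_{\mathcal P_\succ}$ if, whenever $z$ represents $I$, we have $F_\ell(z)\ge1$ for $\ell\in T_{\mathcal P_\succ}(I)$ and $F_\ell(z)\le-1$ otherwise. The margin 1 is a normalization: multiplying $F_\ell$ by $h^{-1}(A_{min})$ gives the convention of [4]. The *size* of the network is $s+B$, where $B$ is the least positive integer such that all $|W_{\ell i}|\le2^B$.

Our networks will use one hidden neuron for each small set of rules.

**Lemma 2.1.** *Suppose that each head $\ell$ has a polynomial $Q_\ell(a)$ of degree at most $D$, with $Q_\ell\ge2$ when a rule for $\ell$ survives and $Q_\ell\le-2$ otherwise. Suppose that $|Q_\ell|\le H$ on $\{0,1\}^q$. Then a C-IL²P network with $s\le(q+1)^D$ and $B=O(D+\log H)$ computes $T_{\mathcal P_\succ}$. The same holds with threshold neurons.*

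*Proof.* Make $Q_\ell$ multilinear. By Möbius inversion, its coefficients are at most $2^DH$ in absolute value. Each monomial $a_U$ is either constant or a conjunction of $m\le n$ literals on distinct atoms. In the second case, let
$$S_U(z)=\sum\pm z_j-\frac{(m-1)(1+A_{min})}2,$$
where the sum runs over these literals with their signs, as in [5]. Since $(m+1)A_{min}-(m-1)\ge1$, we have $S_U\ge\frac12$ if $a_U=1$ and $S_U\le-\frac12$ if $a_U=0$. Hence $(1+h(\lambda S_U))/2$ is within $e^{-\lambda/2}$ of $a_U$. Substitute it for $a_U$ in every $Q_\ell$, with $\lambda\ge2\ln((q+1)^D2^DH)$. The total error is at most 1. With threshold neurons there is no error. ∎

## 3. Encoding Metalevel Priorities

We start with the theory that is left untranslated in [4].

**Example 3.1. (Platypus)** *Let $r_1,r_2$ have head $mammal$, let $r_3,r_4$ have head $\neg mammal$, and let $r_1\succ r_3$ and $r_2\succ r_4$. Then $\neg mammal$ is derived when the set of firing rules is $\{r_1,r_4\}$ or $\{r_2,r_3\}$, and not when it is $\{r_1,r_3\}$ or $\{r_2,r_4\}$. The two pairs of indicator vectors have the same sum, so no linear function of the $a_r$ separates them. However, $a_{r_3}(1-a_{r_1})+a_{r_4}(1-a_{r_2})$ is positive exactly when $\neg mammal$ is derived. Two further hidden neurons therefore suffice.*

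The example is the smallest interesting case of the following pattern.

**Definition 3.1.** *A $(k,t)$-star forest, or $(k,t)$-forest, consists of rules $r_1,\dots,r_k$ with the same head and $t$-element sets $X_j\subseteq Sup(r_j)$ such that $X_j\cap Sup(r_i)=\emptyset$ for $i\ne j$. The $r_j$ are its centres, and the members of the $X_j$ are its leaves. The star number $\kappa$ of $\succ$ is the largest $k$ for which there is a $(k,k^2)$-forest, or $0$ if $\succ$ is empty.*

The platypus is a $(2,1)$-forest. If there is no such forest, the rules for a head can be numbered so that $Sup(r_1)\subseteq Sup(r_2)\subseteq\cdots$. The first firing rule in the list $Sup(r_1),\,r_1,\,Sup(r_2)\setminus Sup(r_1),\,r_2,\dots$ then decides the head. One hidden neuron per rule, with geometrically decreasing output weights, implements this. Both cases treated in [4] are of this kind.

### 3.1. Theories without a Large Star Forest

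Fix a head $\ell$. Let $R$ be the set of rules for $\ell$, and $V$ the set of rules for its complement. Let $\mathcal S$ be a nonempty family of subsets of $V$ that is closed under taking subsets. It will hold the sets of firing rules that the algorithm has not yet dealt with.

A rule $r\in R$ is *open* at $U\in\mathcal S$ if $Sup(r)\cap U=\emptyset$. A forest is *over* $U$ if its centres are rules of $R$ that are open at $U$, and the union of $U$ with all its leaves belongs to $\mathcal S$.

**Definition 3.2.** *A set $U\in\mathcal S$ is a $\tau$-key of $\mathcal S$ if there is no $(1,\tau)$-forest over $U$. Equivalently, $|Sup(r)\cap A|<\tau$ whenever $r$ is open at $U$ and $U\subseteq A\in\mathcal S$.*

Once a key fires, every rule for $\ell$ is either overridden by the key or has few firing superiors. We show that every $\mathcal S$ has a small key. The main step removes one centre at a time, while barely increasing the number of leaves.

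**Lemma 3.1.** *Let $k,m,b$ be positive integers, $\delta=\lceil b/k\rceil$ and $b'=b+\delta-1$. Suppose that there is no $(m+1,b)$-forest over $U\in\mathcal S$. Then some $U'\in\mathcal S$, with $U\subseteq U'$ and $|U'\setminus U|\le2kmb'$, has no $(m,b')$-forest over it.*

*Proof.* A *series* over $Y\in\mathcal S$ is a sequence of $(m,b')$-forests, with leaf sets $L_1,\dots,L_j$, in which the $i$-th forest is over $Y\cup L_1\cup\dots\cup L_{i-1}$. Its *support* is $L_1\cup\dots\cup L_j$. The $L_i$ are pairwise disjoint, because the centres of a forest have no superiors among earlier leaves.

We claim that some $Y\in\mathcal S$, with $U\subseteq Y$ and $|Y\setminus U|\le kmb'$, has no series of length $k$ over it. The lemma follows from the claim. Take a longest series over $Y$, possibly empty, and let $U'$ be the union of $Y$ with its support. An $(m,b')$-forest over $U'$ would extend the series.

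If there is no series of length $k$ over $U$, take $Y=U$. Otherwise, say that a set $L$ *covers* $r\in R$ if $r$ is open at $U$ and $|Sup(r)\cap L|\ge b$. Among the series of length $k$ over $U$, choose one whose support $L$ covers the most rules. Put $Y=U\cup L$.

Suppose that there is a series of length $k$ over $Y$, with support $L'$. It is also a series over $U$, since $\mathcal S$ is closed under subsets. We show that $L'$ covers more rules than $L$.

Let $r$ be covered by $L$. Consider one forest of the new series, with centres $r_1,\dots,r_m$ and leaf sets $X_1,\dots,X_m$. Associate
$$Sup(r)\cap L\ \text{ with } r,\qquad X_j\setminus Sup(r)\ \text{ with } r_j\quad(1\le j\le m).$$
Each of these sets consists of superiors of its own rule. None contains a superior of any of the other $m$ rules; for the first set, this is because the $r_j$ are open at $Y\supseteq L$. All $m+1$ rules are open at $U$, and all the sets lie in $U\cup L\cup L'\in\mathcal S$. As there is no $(m+1,b)$-forest over $U$, one of the sets has fewer than $b$ elements. It is not the first. So, for some $j$,
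$$|X_j\cap Sup(r)|\ge b'-(b-1)=\delta .$$
This holds for each of the $k$ forests, and their leaf sets are disjoint. Hence $|Sup(r)\cap L'|\ge k\delta\ge b$, and $L'$ covers $r$.

Moreover, a centre of the new series has at least $b'\ge b$ superiors in $L'$ and none in $L$. It is covered by $L'$ and not by $L$. This contradicts the choice of $L$ and proves the claim. ∎

**Lemma 3.2.** *If $\succ$ has no $(k,t)$-forest, then $\mathcal S$ has*

1. *a $3t$-key with at most $3k^3t$ elements, and*
2. *a $2t$-key with at most $8k\ln q+1$ elements.*

*Proof.* *Part 1:* There is no $(k,t)$-forest over $\emptyset$. Starting from $U=\emptyset$ and $b=t$, apply Lemma 3.1 for $m=k-1,\dots,1$. At each step $b'\le(1+1/k)\,b$, so the number of leaves per centre stays below $3t$. The final set is a $3t$-key, and its size is at most $\sum_{m<k}6kmt\le3k^3t$.

*Part 2:* As in [9], we repeatedly pick a popular element. For $U\in\mathcal S$, let $V_U=\{v\in V:U\cup\{v\}\in\mathcal S\}$. Call $r\in R$ *wide* at $U$ if it is open at $U$ and $|Sup(r)\cap V_U|\ge2t$. Enlarging $U$ creates no new wide rules. If no rule is wide, $U$ is a $2t$-key.

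Suppose that there are wide rules. We claim that some $v\in V_U$ is superior to at least a fraction $1/(8k)$ of them. Assume not. Fix a set $Y_r\subseteq Sup(r)\cap V_U$ of size $2t$ for each wide $r$, and draw wide rules $r_1,\dots,r_{2k}$ uniformly and independently. Given $r_j$, each element of $Y_{r_j}$ lies in $\bigcup_{i\ne j}Sup(r_i)$ with probability less than $1/4$. By Markov's inequality, with probability at least $1/2$ there are $t$ elements of $Y_{r_j}$ outside this union. In some outcome this happens for at least $k$ indices $j$. These give a $(k,t)$-forest, a contradiction.

Start from $U=\emptyset$ and keep adding such an element $v$. After $j$ steps at most $qe^{-j/(8k)}$ rules are wide, so the process stops within $8k\ln q+1$ steps. ∎

The algorithm has three parameters. The first two are numbers $K$ and $\tau$ such that every family $\mathcal S$ as above has a $\tau$-key of size at most $K$. The third is a polynomial $p$ with
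$$p(0)=1,\qquad |p(i)|\le\frac1{4q}\quad(i=1,\dots,\tau-1).\tag{1}$$

- **Metalevel Priorities Algorithm (Arbitrary Relation)**

1. Calculate $G=1+q\max_{i\in\{0,\dots,q\}}|p(i)|$ and $M=8G+1$.
2. For each head $\ell$, do:

   (a) Let $\mathcal S$ be the family of all subsets of $V$;

   (b) While $\mathcal S$ is not empty, choose a $\tau$-key $U$ of $\mathcal S$ with $|U|\le K$, and delete from $\mathcal S$ every set that contains $U$. Let $U_1,\dots,U_N$ be the keys, in the order chosen;

   (c) For $1\le j\le N$, set
   $$P_j(a)=-\frac12+\sum_{r\text{ open at }U_j}a_r\;p\Big(\sum_{v\in Sup(r)}a_v\Big);$$

   (d) Set $Q_\ell(a)=16\sum_{j=1}^NM^{N-j}\,a_{U_j}\,P_j(a)$.
3. Turn the polynomials $Q_\ell$ into a network by Lemma 2.1.

**Theorem 3.1.** *Suppose that $\succ$ has no $(k,t)$-forest, and let*
$$D=\min\big(k^3t,\ (k+\sqrt t)\log q\big).$$
*With suitable parameters, the polynomials $Q_\ell$ have degree $O(D)$, and the algorithm yields a C-IL²P network of size $q^{O(D)}$ that computes $T_{\mathcal P_\succ}$, whatever the bodies are. The same holds with threshold neurons. For fixed $k$ and $t$, a network of size $q^{O(k^3t)}$ can be built in polynomial time.*

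*Proof.* Step 2(b) keeps $\mathcal S$ closed under subsets, so a key is always available. The keys are distinct, so $N\le(q+1)^K$.

Let $A$ be the set of firing rules of $V$. It is deleted from $\mathcal S$ at some stage $j$, and $U_j$ is the first key contained in $A$. Since $A\in\mathcal S$ when $U_j$ is chosen, every rule open at $U_j$ has fewer than $\tau$ firing superiors.

A surviving rule for $\ell$ is open at $U_j$ and contributes 1 to $P_j$. By (1), any other rule contributes at most $1/(4q)$ in absolute value. Thus $P_j\ge\frac14$ if a rule for $\ell$ survives, and $P_j\le-\frac14$ otherwise.

In the sum of step 2(d), the terms before the $j$-th vanish. Since every $|P_i|\le G$, the later terms add up to at most $GM^{N-j}/(M-1)=M^{N-j}/8$ in absolute value. Hence $Q_\ell$ has the correct sign and $|Q_\ell|\ge2$. Its degree is at most $K+1+\deg p$, and $|Q_\ell|\le16GM^N$ on $\{0,1\}^q$.

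We use one of two choices of parameters.

*Choice 1:* Take $K=3k^3t$ and $\tau=3t$, by Lemma 3.2(1), and $p(x)=\prod_{i=1}^{\tau-1}(1-x/i)$. The degree of $Q_\ell$ is $O(k^3t)$.

*Choice 2:* Take $K=8k\ln q+1$ and $\tau=2t$, by Lemma 3.2(2). Let $C_d$ be the Chebyshev polynomial of degree $d=\lceil\sqrt\tau\log(8q)\rceil$, and let
$$p(x)=C_d\Big(\frac{\tau-x}{\tau-1}\Big)\Big/\,C_d\Big(\frac\tau{\tau-1}\Big).$$
The numerator is at most 1 in absolute value for $1\le x\le\tau$. The denominator is at least $\frac12(1+1/\sqrt\tau)^d\ge4q$. So (1) holds, and the degree of $Q_\ell$ is $O((k+\sqrt t)\log q)$.

In both cases $G\le1+q(2q)^{\deg p}$. Lemma 2.1 therefore gives size $q^{O(D)}$ for the better choice.

Finally, a set belongs to $\mathcal S$ exactly when it contains no key chosen so far. With Choice 1 and fixed $k,t$, the next key is found in polynomial time by trying all sets of size at most $K$ against all $(1,\tau)$-forests. ∎

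**Example 3.2. (An amended linear order)** *Start from a linear order and, for each rule, add or remove at most $b$ superiors, keeping the relation acyclic. Of any two rules with the same head, one has at most $2b$ superiors that the other lacks. There is no $(2,2b+1)$-forest, so a network of size $q^{O(b+1)}$ exists. The same bound holds for any relation in which each rule has at most $b$ superiors, since there is then no $(1,b+1)$-forest.*

### 3.2. Theories with a Large Star Forest

We now allow hidden neurons that have nothing to do with the rules. The *sign-rank* of a $\pm1$ matrix is the least rank of a real matrix whose entries have the same strict signs. We use three published results.

**(RS)** [15] The sign matrix of $\bigwedge_{j=1}^k\bigvee_{i=1}^{k^2}(x_{ji}\wedge y_{ji})$, with rows $x$ and columns $y$, has sign-rank $2^{\Omega(k)}$.

**(MP)** [12] A polynomial whose sign represents $\bigwedge_{j=1}^k\bigvee_{i=1}^{4k^2}x_{ji}$ on the Boolean cube has degree at least $k$.

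**(E)** [6] If $|w_1|,\dots,|w_J|\ge\omega>0$ and $\xi$ is uniform in $\{0,1\}^J$, then $\sum w_i\xi_i$ lies in a given half-open interval of length $\omega$ with probability at most $\binom J{\lfloor J/2\rfloor}2^{-J}\le J^{-1/2}$.

The next lemma shows that interval truth-values force a small sign-rank, however large the hidden weights are.

**Lemma 3.3.** *Let $f:\{\pm1\}^\nu\times\{\pm1\}^\nu\to\{\pm1\}$ and $A_{min}=1-\varepsilon$, with $0<\varepsilon<1$. Let $s,B$ be positive integers and $F(z)=c_0+\sum_{i=1}^sg_i(w_i\cdot z)$, where the $g_i$ are Borel and $|g_i|\le2^B$. If $f(x,y)F(z)\ge1$ whenever $z$ represents $(x,y)$, then the sign-rank of $f$ is $O(\nu s(B+\log s)/\varepsilon)$.*

*Proof.* Terms with $w_i=0$ can be absorbed into $c_0$. By rescaling the argument of $g_i$, we may assume that $\|w_i\|_\infty=1$. Put $J=B+\lceil\log s\rceil+1$ and $\rho=1-\varepsilon/2$.

Let $\eta$ be a random vector with independent coordinates, each a sum of $J$ independent variables uniform on $[-\frac\varepsilon{2J},\frac\varepsilon{2J}]$. Then $\rho\,(x,y)+\eta$ always represents $(x,y)$. With $G_i(u)=\mathbb E\,g_i(u+w_i\cdot\eta)$, taking expectations gives
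$$f(x,y)\Big(c_0+\sum_iG_i\big(\rho\,w_i\cdot(x,y)\big)\Big)\ge1.\tag{2}$$

Some coordinate of $w_i$ is $\pm1$. So $G_i$ is obtained from a function bounded by $2^B$ by averaging $J$ times over an interval of length $\varepsilon/J$. The derivative of such an average of $g$ is $\frac J\varepsilon\big(g(u+\frac\varepsilon{2J})-g(u-\frac\varepsilon{2J})\big)$ almost everywhere. Hence $G_i^{(J-1)}$ exists and is Lipschitz with constant $2^B(2J/\varepsilon)^J$. By Taylor's theorem and $J!\ge(J/e)^J$, for $|\Delta|\le\varepsilon/12$ we have
$$\Big|G_i(u+\Delta)-\sum_{j<J}\frac{\Delta^j}{j!}G_i^{(j)}(u)\Big|\le2^B\Big(\frac e6\Big)^J\le2^{B-J}\le\frac1{2s}.\tag{3}$$

Write $\rho\,w_i\cdot(x,y)=\alpha_i(x)+\beta_i(y)$, where $|\alpha_i(x)|\le\nu$. Round $\alpha_i(x)$ towards zero to a multiple $\hat\alpha_i(x)$ of $\varepsilon/12$. The rounded value ranges over at most $24\nu/\varepsilon+1$ numbers $\gamma$. By (3), the $i$-th summand of (2) is within $1/(2s)$ of
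$$\sum_\gamma\sum_{j<J}\left(\mathbf 1[\hat\alpha_i(x)=\gamma]\,\frac{(\alpha_i(x)-\gamma)^j}{j!}\right)G_i^{(j)}\big(\gamma+\beta_i(y)\big).$$
Each term here is a function of $x$ times a function of $y$. Replacing all the summands of (2) in this way changes their total by at most $\frac12$, so the signs are preserved. The resulting matrix has rank at most $1+sJ(24\nu/\varepsilon+1)$. ∎

**Theorem 3.2.** *There is a constant $c>0$ with the following property. If $\succ$ has a $(k,k^2)$-forest, the rules can be given bodies of at most two literals, over $2k^3+1$ atoms, such that every network computing $T_{\mathcal P_\succ}$ with $A_{min}=1-\varepsilon\in(0,1)$ satisfies*
$$s\,(B+\log s)\ge c\,\varepsilon\,2^{ck}.$$
*If the hidden activations are always multiples of $2^{-b}$, for an integer $b\ge0$, then also*
$$s^2(b+1+\log s)\ge c\,\varepsilon\,2^{ck},$$
*whatever the weights are. Threshold neurons have $b=0$.*

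*Proof.* Let $\ell$ be the head of the centres. Using new atoms, give each centre the body $u$, give the $i$-th leaf of the $j$-th centre the body $x_{ji},y_{ji}$, and give every other rule the body $\sim u$. Fix the input $u$ at 1. Then all the centres fire, and no rule outside the forest does. By Definition 3.1,
$$\ell\notin T_{\mathcal P_\succ}(I)\iff\bigwedge_{j=1}^k\bigvee_{i=1}^{k^2}(x_{ji}\wedge y_{ji}).$$
Apply Lemma 3.3 to $-F_\ell$, with $\nu=k^3$, and compare with (RS). This gives the first inequality, the factor $k^3$ being absorbed by decreasing $c$.

For the second, list the hidden activations followed by the constant 1, and multiply by $2^b$. Only finitely many vectors arise, and their entries are integers of absolute value at most $2^b$. Correctness at $\ell$ is a feasible system of linear inequalities in the $s+1$ rescaled parameters of the output neuron. Its rows are these vectors, up to sign, and its right-hand sides are 1. By Cramer's rule, applied to a minimal face of the feasible set, it has a solution with entries at most $(s+1)!\,2^{b(s+1)}$ in absolute value. So we may assume $B=O(s(b+1+\log s))$ for this output neuron and argue as before. ∎

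In particular, the number of hidden neurons remains exponential for $\varepsilon$ as small as $2^{-ck/3}$ and output weights as large as $2^{2^{ck/3}}$.

We turn to exact inputs. Here the atoms of rules that do not fire can supply the noise, at the price of long bodies. The proof uses a random restriction, in the manner of [8, 10]. A ReLU neuron outputs $\max(0,w\cdot z-\theta)$.

**Theorem 3.3.** *Suppose that $\succ$ has a $(k,t)$-forest with $t\ge32k^2$. The rules can be given bodies of length at most $(t/k^2)^{O(k)}$ such that every network of threshold or ReLU hidden neurons, with arbitrary real weights, that computes $T_{\mathcal P_\succ}$ on exact inputs has*
$$s>\frac1{12}\Big(\frac t{16k^2}\Big)^{k-1}.$$

*Proof.* Put
$$\gamma=\frac{16k^2}t,\quad\mu=\gamma^{k-1},\quad\Lambda=kt,\quad J=\Big\lceil\Big(\frac{2^k(2\Lambda+1)}\mu\Big)^2\Big\rceil,\quad n_0=\Big\lceil\frac{\Lambda J}\mu\Big\rceil.$$
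Then $n_0=(t/k^2)^{O(k)}$. Give each of the $\Lambda$ leaves a body of $n_0$ atoms of its own. Treat the remaining rules as in Theorem 3.2, and make $u$ true. By an affine change of variables, let the inputs be 0 and 1. For $k=1$ the claim only says that $s\ge1$, which holds because the output is not constant. Let $k\ge2$, and suppose that $s\le1/(12\mu)$.

Independently, declare each leaf *live* with probability $\gamma$ and *dead* otherwise. In a live leaf, leave one uniformly chosen atom free and make the others true. In a dead leaf, give all atoms independent uniform values.

Fix a hidden neuron. For each leaf $v$, let $\omega_v$ be the $J$-th largest absolute weight that the neuron gives to an atom of $v$. Order the leaves by nonincreasing $\omega_v$. We distinguish three ways in which the neuron may *fail*.

*Case 1:* The first $k-1$ leaves are all live. This has probability $\mu$.

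*Case 2:* The free atom of some live leaf $v$ has absolute weight greater than $\omega_v$. This has probability at most $\Lambda J/n_0\le\mu$.

If neither case occurs, let $v^*$ be the first dead leaf, and put $\omega=\omega_{v^*}$. Call the free atoms of the leaves before $v^*$ *leading*. There are at most $k-2$ of them. The other free atoms can change the input potential of the neuron by at most $\Lambda\omega$.

*Case 3:* Neither earlier case occurs, $\omega>0$, and some assignment to the leading atoms puts the potential in $[-\Lambda\omega,\Lambda\omega]$ when the other free atoms are 0. Condition on everything except the values of the $J$ heaviest atoms of $v^*$. By (E) and a union bound, this case has probability at most $2^k(2\Lambda+1)/\sqrt J\le\mu$.

If the neuron does not fail, the leading atoms determine the sign of its potential. Its output is then a polynomial in the free atoms. The degree is at most $k-2$ for a threshold neuron, and at most $k-1$ for a ReLU neuron.

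Some neuron fails with probability at most $3s\mu\le\frac14$. Some dead leaf fires with probability at most $\Lambda2^{-n_0}\le\frac14$. The number of live leaves of a centre has mean $16k^2$ and variance at most $16k^2$. By Chebyshev's inequality, some centre has fewer than $4k^2$ live leaves with probability at most $k/(9k^2)\le\frac19$.

So there is a restriction for which none of these events occurs. Keep $4k^2$ free atoms for each centre and make the others false. Now $F_\ell$ is a polynomial of degree at most $k-1$. It is negative when every centre has a true free atom, and positive otherwise. This contradicts (MP). ∎

**Example 3.3. (Defaults with exceptions)** *Take $k$ defaults for one conclusion. Give each of them $k^2$ exceptions of its own, each triggered by two new atoms. By the proof of Theorem 3.2, a single hidden layer network for this theory has size $2^{\Omega(k)}$. With two hidden layers, $2q$ threshold neurons suffice for any theory: the first layer tests which rules fire, and the second tests which of them survive.*

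### 3.3. Arbitrary Theories

We measure a relation in two ways, taking the worst case over all choices of bodies.

- Its *interval cost* is the least size that suffices for a network computing $T_{\mathcal P_\succ}$ with $A_{min}=n/(n+1)$.
- Its *exact cost* is the least number of hidden threshold neurons, with arbitrary real weights, that suffices on exact inputs.

**Theorem 3.4.** *There are constants $c,C>0$ such that, for every nonempty superiority relation on $q$ rules with star number $\kappa$, both costs lie between*
$$c\,2^{c\kappa}\qquad\text{and}\qquad q^{\,C\min(\kappa^5,\ \kappa\log q)}.$$
*For the interval cost, C-IL²P networks meet the upper bound, and the lower bound needs only bodies of two literals.*

*Proof.* There is no $(k,k^2)$-forest for $k=\kappa+1\le2\kappa$, so Theorem 3.1 gives the upper bounds.

For the interval cost, apply Theorem 3.2 with $k=\kappa$ and $\varepsilon=1/(2\kappa^3+2)$, and use $(s+B)^2\ge s(B+\log s)$.

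For the exact cost and $\kappa\ge6$, put $k=\lfloor\kappa/6\rfloor$. There is a $(k,32k^2)$-forest, and Theorem 3.3 gives $s>2^{k-1}/12$ with bodies of length $2^{O(\kappa)}$. For $\kappa<6$, the bound $s\ge1$ suffices. ∎

**Corollary 3.1.** *Let $\mathcal C$ be a class of superiority relations closed under deleting rules. For either cost, let $\mathrm{cost}_{\mathcal C}(q)$ be the largest cost of a member with at most $q$ rules.*

1. *If, for some $k$ and $t$, no member has a $(k,t)$-forest, then $\mathrm{cost}_{\mathcal C}(q)=q^{O(1)}$, and the networks can be built in polynomial time.*
2. *Otherwise, $2^{\Omega(q^{1/3})}\le\mathrm{cost}_{\mathcal C}(q)\le2^{O(q^{1/3}\log^2q)}$.*

*Proof.* Case 1 is Theorem 3.1. In Case 2, for every $k$ some member has a $(k,k^2)$-forest. Deleting its other rules leaves a member with $k^3+k$ rules and $\kappa\ge k$. On the other hand, $\kappa^3\le q$ for every relation. Both bounds follow from Theorem 3.4. ∎

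The same parameter governs the perceptron order of [12], that is, the least degree of polynomials in the independent variables $a_r$ whose signs decide all the heads. By (MP) and Theorem 3.1, the order of a nonempty relation lies between $\lfloor\kappa/2\rfloor$ and $O(\kappa^5)$. For priorities, one-in-a-box is therefore the only cause of high order.

Finally, the results also hold for one step of sceptical team defeat [1]. There, $\ell$ is concluded when some rule for $\ell$ fires and no rule for its complement $\bar\ell$ survives. For the upper bounds, use the polynomial $-2-2Q_{\bar\ell}\sum_{r\in R}a_r$, with $Q_{\bar\ell}=-2$ if $\bar\ell$ has no rules. For the lower bounds, take the same programs with $u$ true. The head of the leaves is then concluded exactly when no centre survives.

## 4. Conclusion

We have seen that the cost of encoding a superiority relation in a single hidden layer is governed by the star forests it contains. When these are bounded, it is enough to extend *C-IL²P* with hidden neurons that detect the joint firing of a bounded number of rules. When they are large, the cost is exponential in both of the settings considered here. The lower bounds concern one application of $T_{\mathcal P_\succ}$, and a second hidden layer avoids them.

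Several questions remain. We have not closed the factor $\log^2q$ in the exponent, and we do not claim that $\kappa^5$ is optimal. For sigmoid neurons of unlimited precision, Theorem 3.2 depends on the bit length of the output weights. For exact inputs, Theorem 3.3 needs long bodies; an exponential bound with short bodies would be an exponential lower bound for general depth-two threshold circuits. Preferred subtheories and defeasible priorities, both proposed for study in [4], still await a classification of this kind.

## References

[1] G. Antoniou, D. Billington, G. Governatori, and M. J. Maher. Representation results for defeasible logic. *ACM Transactions on Computational Logic*, 2(2):255–287, 2001.

[2] A. Atminas. Classes of graphs without star forests and related graphs. arXiv:1711.01483, 2017.

[3] A. Blum. Rank-$r$ decision trees are a subclass of $r$-decision lists. *Information Processing Letters*, 42(4):183–185, 1992.

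[4] A. S. d'Avila Garcez, K. Broda, and D. M. Gabbay. Metalevel priorities and neural networks. In *ECAI Workshop on the Foundations of Connectionist-Symbolic Integration*, 2000.

[5] A. S. d'Avila Garcez and G. Zaverucha. The connectionist inductive learning and logic programming system. *Applied Intelligence*, 11(1):59–77, 1999.

[6] P. Erdős. On a lemma of Littlewood and Offord. *Bulletin of the American Mathematical Society*, 51:898–902, 1945.

[7] J. Forster, M. Krause, S. V. Lokam, R. Mubarakzjanov, N. Schmitt, and H. U. Simon. Relations between communication complexity, linear arrangements, and computational complexity. In *Proceedings of FSTTCS*, 2001.

[8] D. M. Kane and R. Williams. Super-linear gate and super-quadratic wire lower bounds for depth-two and depth-three threshold circuits. In *Proceedings of STOC*, 2016.

[9] A. R. Klivans and R. A. Servedio. Learning DNF in time $2^{\tilde O(n^{1/3})}$. *Journal of Computer and System Sciences*, 68(2):303–318, 2004.

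[10] M. Krause and P. Pudlák. On the computational power of depth-2 circuits with threshold and modulo gates. *Theoretical Computer Science*, 174:137–156, 1997.

[11] J. Li, D. Reichman, R. Williams, and T. Wu. New gate, weight and wire complexity bounds for sigmoid neural networks. arXiv:2611.21910, 2026.

[12] M. Minsky and S. Papert. *Perceptrons*. MIT Press, 1969.

[13] A. Mukherjee and A. Basu. Lower bounds over Boolean inputs for deep neural networks with ReLU gates. ECCC Report TR17-190, 2017.

[14] D. Nute. Defeasible logic. In *Handbook of Logic in Artificial Intelligence and Logic Programming*, volume 3, pages 353–396. Oxford Science Publications, 1994.

[15] A. A. Razborov and A. A. Sherstov. The sign-rank of AC⁰. *SIAM Journal on Computing*, 39(5):1833–1855, 2010.

[16] I. Safran, D. Reichman, and P. Valiant. Depth separations in neural networks: separating the dimension from the accuracy. arXiv:2402.07248, 2024.
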